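# A short proof of the consistency of ridge PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) can overfit their collocation points. Doumèche, Biau, and Boyer proved that a ridge penalty vanishing at a slow polynomial rate restores risk-consistency for every system of polynomial partial differential equations (PDEs). We give an elementary proof of this theorem, made of a degree count, a union bound, and a comparison with one fixed network. The proof needs weaker assumptions and lets the penalty vanish faster, with an exponent whose order in the depth is optimal. We also give short proofs of the strong convergence theorems that follow for linear PDE systems.

## 1 Introduction

**Physics-informed neural networks.** A PINN is a neural network trained to fit observations and boundary values while keeping the residual of a PDE small (Raissi et al., 2019). Since the residual is only evaluated at finitely many points, a network with large weights can satisfy the equation at these points and violate it between them. Doumèche (2025, Chapter 2), published as Doumèche, Biau, and Boyer (2025), shows that this does happen and that ridge regularization prevents it, for linear and nonlinear systems alike.

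This risk-consistency result (Theorem 2.4.6 of the thesis, Theorem 4.6 of the article) underlies every later convergence theorem for PINNs in the thesis. We take it as the main theorem. Below, DBB refers to the article and its numbering.

**Related work and contributions.** The proof of DBB is the only one we know, and it has five stages.

1. Hölder norms of networks are bounded by induction on the depth, using the Faà di Bruno formula and estimates on all derivatives of $\tanh$.
2. A second induction gives the Lipschitz dependence on the weights.
3. Both estimates are transferred to the boundary loss and to the PDE loss.
4. A uniform deviation bound is derived from the inequalities of Hoeffding, Azuma, Dudley, and McDiarmid.
5. The parameter space is cut into three regions, which are treated separately.

We replace the first three stages by one observation. The loss is a polynomial in the weights and the neuron outputs, and the latter are bounded. Moreover, any differentiation, in the input *or* in a weight, raises the degree in the weights by at most the depth. The fourth stage then reduces to rounding the weights and applying Hoeffding's inequality, and the fifth to a single comparison. The Lipschitz constant no longer affects the ridge exponent, which is why the shorter proof gives a stronger result.

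The ingredients have precedents. That $\tanh$ neurons solve a polynomial differential system is the basis of the VC bounds of Karpinski and Macintyre (1997). Tepakbong et al. (2026) use this fact for PINNs, tracking the total degree in order to apply the theory of Pfaffian functions. We count the degree in the weights only and need none of that theory. Combining a grid with Hoeffding's inequality is classical. De Ryck and Mishra (2022) do so for PINNs with bounded weights and linear Kolmogorov equations, relying on separately proved Lipschitz estimates. The use of the penalty to confine the estimator to a growing ball comes from DBB. Other generalization bounds for nonlinear operators concern a variational form of the loss (Hashimoto and Iwata, 2026).

For linear systems, we use three standard arguments. The first is the quadratic growth of a strongly convex risk (see, e.g., Zuazua, 2026, for neural solvers). The second is the convergence proof of Tikhonov regularization (Engl et al., 1996). The third is the stability method of Bousquet and Elisseeff (2002) and Zhang (2003); see also Mourtada and Rosasco (2022). We do not seek optimal statistical rates, for which we refer to Doumèche (2026).

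**Overview.** Section 2 sets the notation, Section 3 states the main theorem, and Section 4 states its consequences for linear systems. Appendix A lists the classical results we use, and Appendices B and C contain the proofs. The whole proof of the main theorem is Appendix B.1.

## 2 The PINN framework

**Notation.** Let $\Omega\subset\mathbb R^{d_1}$ be a bounded Lipschitz domain, with uniform distribution $\mu_\Omega$. The boundary condition is a bounded measurable function $h:E\to\mathbb R^{d_2}$, where $E\subseteq\partial\Omega$ carries a probability measure $\mu_E$. We write $\|\cdot\|$ for the Euclidean norm.

**The class of neural networks.** A network with $H\geqslant1$ hidden layers of width $D$ is defined by
$$
z^0=x,\qquad z^l=\tanh(W_lz^{l-1}+b_l)\in\mathbb R^D\quad(1\leqslant l\leqslant H),\qquad u_\theta(x)=W_{H+1}z^H+b_{H+1}\in\mathbb R^{d_2}.
$$
The vector $\theta\in\mathbb R^Q$ collects the entries of all the $W_l$ and $b_l$. These networks form the class $\mathrm{NN}_H(D)$, which increases with $D$.

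**Polynomial operators.** An operator $\mathscr F(u,x)$ is *polynomial* if it is a finite sum of terms
$$
\phi(x)\prod_{j=1}^s\partial^{\alpha_j}u_{i_j}(x),\qquad s\geqslant0,
$$
with $\phi$ bounded and measurable. Its degree is the largest value of $\sum_j(1+|\alpha_j|)$ among these terms. We fix polynomial operators $\mathscr F_1,\dots,\mathscr F_M$ and set $\Delta=\max(1,\max_k\deg\mathscr F_k)$.

**Risk functions.** Let $(X_i,Y_i)_{i\leqslant n}$ be observations in $\Omega\times\mathbb R^{d_2}$. Let $(X^{(e)}_j)_{j\geqslant1}$ and $(X^{(r)}_j)_{j\geqslant1}$ be i.i.d. sequences with respective laws $\mu_E$ and $\mu_\Omega$. Given $\lambda_d,\lambda_e\geqslant0$, consider the two losses
$$
\ell_e(\theta,x)=\lambda_e\|u_\theta(x)-h(x)\|^2,\qquad \ell_r(\theta,x)=\sum_{k=1}^M\mathscr F_k(u_\theta,x)^2 .
$$
The empirical risk is
$$
R_{n,n_e,n_r}(u_\theta)=\frac{\lambda_d}n\sum_{i=1}^n\|u_\theta(X_i)-Y_i\|^2+\frac1{n_e}\sum_{j=1}^{n_e}\ell_e(\theta,X_j^{(e)})+\frac1{n_r}\sum_{j=1}^{n_r}\ell_r(\theta,X_j^{(r)}).
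$$
The theoretical risk is $\mathscr R_n(u)=\frac{\lambda_d}n\sum_{i=1}^n\|u(X_i)-Y_i\|^2+\mathrm{PI}(u)$, where
$$
\mathrm{PI}(u)=\lambda_e\int_E\|u-h\|^2d\mu_E+\sum_{k=1}^M\int_\Omega\mathscr F_k(u,x)^2d\mu_\Omega(x)
$$
is called the physics inconsistency. Throughout, $N=\min(n_e,n_r)$.

## 3 Consistency of ridge PINNs for polynomial PDE systems

A *ridge PINN* is any minimizing sequence $\hat\theta=\hat\theta(p,n_e,n_r,D)$, $p\in\mathbb N$, of the function
$$
\theta\mapsto R_{n,n_e,n_r}(u_\theta)+\lambda_{\mathrm{ridge}}\|\theta\|^2 .
$$

**Theorem 3.1 (Risk-consistency).** *Assume that $\lambda_{\mathrm{ridge}}\to0$ as $n_e,n_r\to\infty$, and that*
$$
\lambda_{\mathrm{ridge}}\geqslant N^{-\kappa}\quad\text{for some}\quad 0<\kappa<\frac1{2H\Delta}.\tag{1}
$$
*Then, almost surely, every ridge PINN satisfies*
$$
\lim_{n_e,n_r\to\infty}\ \limsup_{p\to\infty}\ \mathscr R_n(u_{\hat\theta})=\inf_{u\in\mathrm{NN}_H(D)}\mathscr R_n(u).
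$$

Since $\mathscr R_n(u_{\hat\theta})$ is never below the infimum, the same holds with $\liminf_p$, and with $\lim_p$ whenever it exists.

Theorem 4.6 of DBB is the special case where $H\geqslant2$, $h$ is Lipschitz, the coefficients $\phi$ are smooth on $\bar\Omega$, and $\lambda_{\mathrm{ridge}}=N^{-\kappa}$ with
$$
\kappa=\frac1{12+4H(1+(2+H)\max_k\deg\mathscr F_k)}.
$$
This value always satisfies (1). For the Navier–Stokes system ($\Delta=3$) and $H=2$, it equals $1/116$, whereas (1) allows any $\kappa<1/12$. As in DBB, the exponent depends neither on the dimension nor on the width.

**Corollary 3.2 (No asymptotic bias; DBB, Theorem 4.7).** *Under the same assumptions, almost surely,*
$$
\lim_{D\to\infty}\ \lim_{n_e,n_r\to\infty}\ \limsup_{p\to\infty}\ \mathscr R_n(u_{\hat\theta})=\inf_{u\in C^\infty(\bar\Omega,\mathbb R^{d_2})}\mathscr R_n(u).
$$

The exponent of DBB is of order $H^{-2}$ and ours is of order $H^{-1}$. The next example shows that this order cannot be improved.

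**Example 3.3 (Overfitting under a weaker penalty).** Take $\Omega=]0,1[$, $d_2=M=1$, $\mathscr F_1(u,x)=u'(x)$, $\lambda_d=0$, and $\lambda_e=1$. Let $\mu_E$ be uniform on $\{0,1\}$, with $h(0)=-1$ and $h(1)=1$, and let $\lambda_{\mathrm{ridge}}=N^{-\kappa}$. Then ridge PINNs are risk-consistent if $\kappa<1/(4H)$, and are not if $\kappa>2/H$.

## 4 Strong convergence for linear PDE systems

### Sobolev regularization

In this section, the operators are affine of order $K$, that is,
$$
\mathscr F_k(u,x)=B_k(x)+\sum_{|\alpha|\leqslant K}\langle A_{k,\alpha}(x),\partial^\alpha u(x)\rangle
$$
with bounded coefficients. Fix $m\geqslant\max(\lfloor d_1/2\rfloor,K)$, and equip $V=H^{m+1}(\Omega,\mathbb R^{d_2})$ with the norm $\|u\|_V^2=\sum_{|\alpha|\leqslant m+1}\int\|\partial^\alpha u\|^2d\mu_\Omega$. By the Sobolev embedding, the elements of $V$ are continuous on $\bar\Omega$ and satisfy $\sup_{\bar\Omega}\|u\|\leqslant C_\Omega\|u\|_V$.

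For $\lambda_t>0$, append the operators $\sqrt{\lambda_t}\,\partial^\alpha u_i$, for $|\alpha|\leqslant m+1$ and $i\leqslant d_2$, to the system. The enlarged system has $\Delta=m+2$, and its theoretical risk is
$$
\mathscr R_n^{(\mathrm{reg})}(u)=\mathscr R_n(u)+\lambda_t\|u\|_V^2 .
$$
Its ridge PINNs are the regularized PINNs of DBB. From now on, $\hat\theta$ denotes one of them, with $\lambda_{\mathrm{ridge}}$ as in Theorem 3.1, while $\mathscr R_n$ and $\mathrm{PI}$ still refer to the original system. Since inner limits need not exist, we write
$$
\overline{\lim}=\limsup_{D\to\infty}\ \limsup_{n_e,n_r\to\infty}\ \limsup_{p\to\infty}.
$$

**Theorem 4.1 (Strong convergence).** *The risk $\mathscr R_n^{(\mathrm{reg})}$ has a unique minimizer $\hat u_n$ over $V$, and $\overline{\lim}\,\|u_{\hat\theta}-\hat u_n\|_V=0$ almost surely.*

### The PDE solver case

**Theorem 4.2 (Convergence to the solution).** *Assume that $\lambda_d=0$ and that $\mathrm{PI}$ has a unique zero $u^\star$ in $V$. Then $\lim_{\lambda_t\to0}\overline{\lim}\,\|u_{\hat\theta}-u^\star\|_V=0$ almost surely.*

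These two statements are Theorems 5.7 and 5.8 of DBB, with convergence in $H^{m+1}$ instead of $H^m$.

### The hybrid modeling case

Let the observations be i.i.d. copies of $(X,Y)$, where $Y=u^\star(X)+\varepsilon$. Assume that $u^\star\in V$, $\mathbb E(\varepsilon\mid X)=0$, and $\sigma^2=\mathbb E\|\varepsilon\|^2<\infty$. With $\mu_X$ the law of $X$, put
$$
\mathrm{err}(u)=\int\|u-u^\star\|^2d\mu_X,\qquad J(u)=\mathrm{PI}(u)+\lambda_t\|u\|_V^2 .
$$
A single inequality controls both the statistical error and the physics inconsistency.

**Proposition 4.3 (Oracle inequality).** *Let $\gamma=\big(1+2C_\Omega^2\lambda_d/(n\lambda_t)\big)^2$. Then*
$$
\mathbb E\big[\lambda_d\,\mathrm{err}(\hat u_n)+J(\hat u_n)\big]\leqslant\gamma J(u^\star)+(\gamma-1)\lambda_d\sigma^2 .
$$

**Theorem 4.4 (Statistical and physics consistency).** *Let $n\geqslant3$, $\lambda_t=1/\log n$, and $\lambda_d=n^{1/2}/\log n$. Set $\Lambda=(1+2C_\Omega^2)^2\big(\mathrm{PI}(u^\star)+\|u^\star\|_V^2+\sigma^2\big)$. Then*
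$$
\mathbb E\,\overline{\lim}\ \mathrm{err}(u_{\hat\theta})\leqslant\frac{\Lambda\log n}{n^{1/2}},\qquad 
\mathbb E\,\overline{\lim}\ \mathrm{PI}(u_{\hat\theta})\leqslant\mathrm{PI}(u^\star)+\frac\Lambda{\log n}.
$$
*Suppose further that $\varepsilon$ has moments of all orders, and that each iterate $\hat\theta$ is measurable, with a penalized empirical risk exceeding that of $\theta=0$ by at most $1$. Then both bounds also hold with $\mathbb E$ and $\overline{\lim}$ exchanged.*

Theorem 5.13 of DBB has the rate $\log^2(n)/n^{1/2}$, for a noise that is symmetric and independent of $X$.

**Remark 4.5 (Order of limits and expectation).** DBB write the expectation inside the limits, for an arbitrary minimizing sequence. Read literally, this needs an extra condition. Indeed, let $A_p\downarrow\emptyset$ be events of positive probability, and replace the $p$th iterate on $A_p$ by a sufficiently large constant network. The sequence is still minimizing, yet its expected error tends to infinity. The last part of Theorem 4.4 gives a sufficient condition. The almost sure statements above are not affected.

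## 5 Conclusion

The consistency of ridge PINNs rests on two facts: the losses grow polynomially in the weights, and the penalty keeps the weights below a small power of the sample size. Our argument does not make the dependence of the constants on the width explicit, since none of the theorems requires it. The exact threshold for $\kappa$ remains open. In Example 3.3, it lies between $1/(4H)$ and $2/H$.

## A Some reminders

The main theorem uses only (i). Items (ii) and (iii) are needed for Corollary 3.2 and Section 4.

**(i) Hoeffding's inequality** (Hoeffding, 1963). If $Z_1,\dots,Z_\nu$ are i.i.d. in $[0,B]$, then
$$
\mathbb P\Big(\Big|\frac1\nu\sum_{j=1}^\nu Z_j-\mathbb EZ_1\Big|>\eta\Big)\leqslant2e^{-2\nu\eta^2/B^2}.
$$

**(ii) Sobolev spaces** (Adams and Fournier, 2003, Theorems 3.22 and 4.12). On a bounded Lipschitz domain, the restrictions of functions in $C^\infty(\mathbb R^{d_1})$ are dense in $H^s(\Omega)$. If $s>K+d_1/2$, then $H^s(\Omega)$ embeds continuously in $C^K(\bar\Omega)$.

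**(iii) Universal approximation** (Hornik, 1991, Theorem 3). On any compact set, a function in $C^s(\mathbb R^{d_1})$ can be approximated uniformly, together with its derivatives of order at most $s$, by $\tanh$ networks with one hidden layer.

## B Proofs of Section 3

The letter $C$ denotes constants that may depend on the architecture and on the PDE problem, but not on $\theta$, $x$, $p$, or the numbers of sampled points.

### B.1 Proof of Theorem 3.1

Set $q=2H\Delta$, and let $\ell$ be either $\ell_e$ or $\ell_r$.

**Lemma B.1 (Counting degrees).** *For all $\theta$ and $x$,*
$$
0\leqslant\ell(\theta,x)\leqslant C(1+\|\theta\|)^q\qquad\text{and}\qquad\|\nabla_\theta\ell(\theta,x)\|\leqslant C(1+\|\theta\|)^{q+H}.
$$

*Proof.* Consider the functions of $(\theta,x)$ that are products of at most $j$ coordinates of $\theta$ and any number of coordinates of $z^0,\dots,z^H$, with repetitions allowed. Let $\mathcal P_j$ be their linear span, so that $\mathcal P_i\mathcal P_j\subseteq\mathcal P_{i+j}$. The $z^l$ are bounded on $\mathbb R^Q\times\bar\Omega$, so each element of $\mathcal P_j$ is bounded there by a constant times $(1+\|\theta\|)^j$.

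Let $\partial$ be the derivative with respect to one coordinate of $x$ or of $\theta$. Then $\partial z^0$, $\partial W_l$, and $\partial b_l$ are constant, and
$$
\partial z^l_i=\big(1-(z^l_i)^2\big)\,\big(W_l\,\partial z^{l-1}+(\partial W_l)z^{l-1}+\partial b_l\big)_i .
$$
By induction, $\partial z_i^l\in\mathcal P_l$. The product rule therefore gives
$$
\partial\mathcal P_j\subseteq\mathcal P_{j+H}.\tag{2}
$$
The coordinates of $u_\theta$ lie in $\mathcal P_1\subseteq\mathcal P_H$, so those of $\partial^\alpha u_\theta$ lie in $\mathcal P_{H(1+|\alpha|)}$. By the definition of $\Delta$, each $\mathscr F_k(u_\theta,x)$ and each coordinate of $u_\theta-h$ is a finite sum of terms $\phi(x)P(\theta,x)$, with $\phi$ bounded and $P\in\mathcal P_{H\Delta}$. Squaring shows that $\ell$ is such a sum with $P\in\mathcal P_q$. By (2), its derivatives in $\theta$ are such sums with $P\in\mathcal P_{q+H}$. ∎

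**Lemma B.2 (Uniform law of large numbers).** *Let $0<a<1/(2q)$, and let $(\xi_j)$ be the i.i.d. points at which $\ell$ is evaluated. Then, almost surely,*
$$
S_\nu(\ell):=\sup_{\|\theta\|\leqslant\nu^a}\Big|\frac1\nu\sum_{j=1}^\nu\ell(\theta,\xi_j)-\mathbb E\,\ell(\theta,\xi_1)\Big|\xrightarrow[\nu\to\infty]{}0 .
$$

*Proof.* Round each coordinate of $\theta$ toward zero to a multiple of $1/\nu$. The rounded parameter stays in the ball and takes at most $(3\nu^2)^Q$ values. By Lemma B.1, rounding changes $\ell$ by at most $C\nu^{a(q+H)-1}$, which tends to $0$ because $a(q+H)\leqslant2aq<1$. Moreover, $0\leqslant\ell\leqslant C\nu^{aq}$ on the ball. For $\eta>0$ and $\nu$ large enough, Hoeffding's inequality and a union bound give
$$
\mathbb P\big(S_\nu(\ell)>2\eta\big)\leqslant2\,(3\nu^2)^Q\exp\big(-2\eta^2\nu^{1-2aq}/C^2\big).\tag{3}
$$
The right-hand side is summable in $\nu$, and the Borel–Cantelli lemma applies. ∎

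*Proof of the theorem.* By (1), we can choose $a$ with $\kappa/2<a<1/(2q)$. The two risks have the same data term, and $N\leqslant n_e,n_r$. Hence, almost surely,
$$
\delta:=\sup_{\|\theta\|\leqslant N^a}|R_{n,n_e,n_r}(u_\theta)-\mathscr R_n(u_\theta)|\leqslant S_{n_e}(\ell_e)+S_{n_r}(\ell_r)\longrightarrow0 .
$$
On this event, fix $\theta_0\in\mathbb R^Q$ and a number $L>\mathscr R_n(u_{\theta_0})$. The penalized empirical risk of $\theta_0$ tends to $\mathscr R_n(u_{\theta_0})$. Thus, for all large $n_e,n_r$, and then all large $p$,
$$
R_{n,n_e,n_r}(u_{\hat\theta})+\lambda_{\mathrm{ridge}}\|\hat\theta\|^2\leqslant L .
$$
Both terms are nonnegative. The second yields $\|\hat\theta\|^2\leqslant LN^\kappa\leqslant N^{2a}$ for $N$ large. The first then yields $\mathscr R_n(u_{\hat\theta})\leqslant L+\delta$. Since $L$ can be taken arbitrarily close to $\inf_{\mathrm{NN}_H(D)}\mathscr R_n$, the theorem follows. ∎

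### B.2 Proof of Corollary 3.2

**Lemma B.3 (Density).** *For every integer $s$, the set $\bigcup_D\mathrm{NN}_H(D)$ is dense in $H^s(\Omega,\mathbb R^{d_2})$.*

*Proof.* By (ii) and (iii), applied to each coordinate, it suffices to approximate a network $g$ with one hidden layer. The coordinatewise map $\tau_t(x)=\tanh(tx)/t$ extends to a smooth function of $(t,x)$, with $\tau_0(x)=x$. Composing $g$ with $H-1$ copies of $\tau_t$ gives a network with $H$ hidden layers, which tends to $g$ in $C^s(\bar\Omega)$ as $t\to0$. ∎

By (ii), $\mathscr R_n$ is continuous on $H^s$ for $s$ large. Since $\bigcup_D\mathrm{NN}_H(D)\subseteq C^\infty(\bar\Omega)\subseteq H^s$, the lemma shows that $\mathscr R_n$ has the same infimum over these three sets. It remains to apply Theorem 3.1 for each $D$. ∎

### B.3 Proof of Example 3.3

The first claim is Theorem 3.1 with $\Delta=2$. For the second, take $n_e=n_r=N$ and $w=N^b$, where $1/H<b<\kappa/2$. Some $x_0\in]0,1[$ is at distance at least $1/(2N+2)$ from $0$, from $1$, and from all the collocation points. Define a network $v=\tanh(y_H)$ by
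$$
y_1=w(x-x_0),\qquad y_l=w\tanh(y_{l-1}).
$$
Its ridge penalty is $O(N^{2b-\kappa})$, which tends to $0$.

Since $|\tanh y|\geqslant\min(|y|,1)/2$, we have $|y_H|\geqslant\min\big((w/2)^H|x-x_0|,\,w/2\big)$ when $w\geqslant2$. Hence, for some $c>0$ and all large $N$, $|y_H|\geqslant N^c$ at every sampled point. In addition, $|v'|\leqslant4w^He^{-2|y_H|}$, and $|v-h|\leqslant2e^{-2|y_H|}$ on $\{0,1\}$. The minimum of the penalized empirical risk therefore tends to $0$.

Almost surely, each endpoint is sampled with asymptotic frequency $1/2$, so $u_{\hat\theta}(0)\to-1$ and $u_{\hat\theta}(1)\to1$. Thus $\mathscr R_n(u_{\hat\theta})\geqslant(u_{\hat\theta}(1)-u_{\hat\theta}(0))^2\to4$, whereas $\mathscr R_n(0)=1$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

Expanding the squares gives $\mathscr R_n^{(\mathrm{reg})}(u)=\mathcal A(u,u)-2\mathcal B(u)+c$. Here, $\mathcal B$ is a continuous linear form on $V$, and $\mathcal A$ is a continuous symmetric bilinear form with $\mathcal A(u,u)\geqslant\lambda_t\|u\|_V^2$. By the Riesz theorem, $\mathcal B=\mathcal A(\hat u_n,\cdot)$ for some $\hat u_n\in V$. Therefore,
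$$
\mathscr R_n^{(\mathrm{reg})}(u)-\mathscr R_n^{(\mathrm{reg})}(\hat u_n)=\mathcal A(u-\hat u_n,u-\hat u_n)\geqslant\lambda_t\|u-\hat u_n\|_V^2,\tag{4}
$$
so $\hat u_n$ is the unique minimizer. Take $u=u_{\hat\theta}$. By Theorem 3.1 for the enlarged system and by Lemma B.3, the $\overline{\lim}$ of the left-hand side is almost surely $0$. ∎

The exceptional null set can be chosen independent of $\lambda_t$, by applying Lemma B.2 separately to the PDE part and to the Sobolev part of the loss.

**Remark C.1 (Kernel formulation).** Classical Hilbert space reasoning of the same kind (Aronszajn, 1950) also gives Theorem 3.3.3 of Doumèche (2025). Let $W$ be the periodic space $H^s$ on a cube containing $\Omega$, with $s>d_1/2$. Let $\mathscr D$ be a linear differential operator of order at most $s$ with bounded coefficients. For $\lambda>0$ and $\mu\geqslant0$, the formula $\|f\|_W^2=\lambda\|f\|_{H^s}^2+\mu\|\mathscr Df\|_{L^2(\Omega)}^2$ defines an equivalent Hilbert norm. Evaluations are continuous, so $W$ has a reproducing kernel.

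The inclusion $\iota:W\to L^2$ is compact and injective, with dense range. Hence $\mathscr O=\iota\iota^*$ has an orthonormal eigenbasis $(v_j)$, contained in $W$, with eigenvalues $a_j>0$. The identity $\langle f,v_j\rangle_W=\langle f,v_j\rangle_{L^2}/a_j$ shows that $(\sqrt{a_j}\,v_j)$ is an orthonormal basis of $W$. By Parseval's identity, $\|f\|_W=\|\mathscr O^{-1/2}f\|_{L^2}$ and the kernel is $\sum_ja_jv_j(x)v_j(y)$.

### C.2 Proof of Theorem 4.2

By Theorem 4.1, it suffices to show that $\hat u_n\to u^\star$ in $V$ as $\lambda_t\to0$. By minimality,
$$
\mathrm{PI}(\hat u_n)+\lambda_t\|\hat u_n\|_V^2\leqslant\lambda_t\|u^\star\|_V^2 .
$$
So $\|\hat u_n\|_V\leqslant\|u^\star\|_V$ and $\mathrm{PI}(\hat u_n)\to0$. Being convex and continuous, $\mathrm{PI}$ is weakly lower semicontinuous, and it thus vanishes at every weak cluster point. Hence $\hat u_n$ converges weakly to $u^\star$, and
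$$
\|\hat u_n-u^\star\|_V^2\leqslant2\|u^\star\|_V^2-2\langle\hat u_n,u^\star\rangle_V\longrightarrow0 .\qquad∎
$$

### C.3 Proof of Proposition 4.3

Fix a dense sequence in $V$, and select its first term whose risk is within $1/k$ of the infimum. By (4), this term tends to $\hat u_n$ as $k\to\infty$, so $\hat u_n$ is a measurable function of the data.

Write $u=\hat u_n$, and let $\tilde u$ be the minimizer obtained when $(X_1,Y_1)$ is replaced by an independent copy $(X,Y)$. Set
$$
w=u-\tilde u,\qquad r=u(X_1)-Y_1,\qquad\tilde r=\tilde u(X)-Y .
$$
The residuals $r$ and $\tilde r$ have the same law. By the symmetry of the sample and by minimality,
$$
\lambda_d\,\mathbb E\|r\|^2+\mathbb EJ(u)=\mathbb E\,\mathscr R_n^{(\mathrm{reg})}(u)\leqslant\mathbb E\,\mathscr R_n^{(\mathrm{reg})}(u^\star)=\lambda_d\sigma^2+J(u^\star).\tag{5}
$$
The two risks share the part $G(v)=\frac{\lambda_d}n\sum_{i\geqslant2}\|v(X_i)-Y_i\|^2+J(v)$, and $G-\lambda_t\|\cdot\|_V^2$ is convex. The first-order conditions at $u$ and $\tilde u$ therefore give
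$$
2\lambda_t\|w\|_V^2\leqslant dG(u)w-dG(\tilde u)w=\frac{2\lambda_d}n\big(\langle\tilde r,w(X)\rangle-\langle r,w(X_1)\rangle\big).
$$
Together with $\sup_{\bar\Omega}\|w\|\leqslant C_\Omega\|w\|_V$, this yields
$$
\|w(X)\|\leqslant\frac{C_\Omega^2\lambda_d}{n\lambda_t}\big(\|r\|+\|\tilde r\|\big).
$$
Since $u(X)-Y=\tilde r+w(X)$, Minkowski's inequality shows that
$$
\sigma^2+\mathbb E\,\mathrm{err}(u)=\mathbb E\|u(X)-Y\|^2\leqslant\gamma\,\mathbb E\|r\|^2 .
$$
Multiply by $\lambda_d$, add $\mathbb EJ(u)\leqslant\gamma\,\mathbb EJ(u)$, and use (5). ∎

### C.4 Proof of Theorem 4.4

**Step 1: The two bounds.** The functions $\sqrt{\mathrm{err}}$ and $\sqrt{\mathrm{PI}}$ are Lipschitz on $V$. By Theorem 4.1, the two $\overline{\lim}$ are almost surely equal to $\mathrm{err}(\hat u_n)$ and $\mathrm{PI}(\hat u_n)$. With $\Gamma=(1+2C_\Omega^2)^2$, the chosen hyperparameters satisfy $\gamma\leqslant\Gamma$ and $\gamma-1\leqslant\Gamma n^{-1/2}$. Proposition 4.3 then gives
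$$
\mathbb E\,\mathrm{err}(\hat u_n)\leqslant\Gamma\,\frac{\mathrm{PI}(u^\star)\log n+\|u^\star\|_V^2+\sigma^2}{n^{1/2}},\qquad
\mathbb E\,\mathrm{PI}(\hat u_n)\leqslant\Big(1+\frac\Gamma{n^{1/2}}\Big)\mathrm{PI}(u^\star)+\Gamma\,\frac{\|u^\star\|_V^2+\sigma^2}{\log n}.
$$
Both claims follow from $1\leqslant\log n\leqslant n^{1/2}$.

**Step 2: Exchanging limits and expectation.** Fix $n$ and $D$, and let $T=\mathscr R_n^{(\mathrm{reg})}(u_{\hat\theta})$. Take $q$, $a$, and $\delta$ as in Appendix B.1, for the enlarged system.

By assumption, the penalized empirical risk of $\hat\theta$ is at most $I=C(1+\sum_i\|Y_i\|^2)$, which has moments of all orders. Hence $\|\hat\theta\|^2\leqslant IN^\kappa$. Lemma B.1 and the bound $\sup\|u_\theta\|\leqslant C\|\theta\|$ then give $T\leqslant C(IN^\kappa)^{q/2}$.

On the event $A=\{I\leqslant N^{2a-\kappa},\ \delta\leqslant1\}$, we have the better bound $T\leqslant I+1$. By Markov's inequality and (3), $\mathbb P(A^c)$ decays faster than any power of $N$. By the Cauchy–Schwarz inequality, $\mathbb ET^2$ is thus bounded uniformly in $p$, $n_e$, and $n_r$.

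Apply Theorem 3.1 and the reverse Fatou lemma to $\min(T,L)$, and let $L\to\infty$, using $\mathbb E(T-L)_+\leqslant\mathbb ET^2/L$. We obtain
$$
\limsup_{n_e,n_r\to\infty}\ \limsup_{p\to\infty}\ \mathbb ET\leqslant\mathbb E\inf_{\mathrm{NN}_H(D)}\mathscr R_n^{(\mathrm{reg})}.
$$
As $D\to\infty$, the right-hand side tends to $\mathbb E\,\mathscr R_n^{(\mathrm{reg})}(\hat u_n)$, by Lemma B.3 and domination by $\mathscr R_n^{(\mathrm{reg})}(0)$. By (4), $\overline{\lim}\ \mathbb E\|u_{\hat\theta}-\hat u_n\|_V^2=0$. The Lipschitz property in Step 1 then transfers both bounds from $\hat u_n$ to $u_{\hat\theta}$. ∎
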